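# Mutual information in a uniform nonlinear fibre with distributed noise. Pre-log at least 2M−1 for M symbols per periodic frame at normal dispersion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the channel described by the nonlinear Schrödinger equation with constant normal dispersion and distributed Gaussian noise, on periodic frames of fixed duration. The input is a combination of $M$ fixed orthonormal pulses with independent Gaussian coefficients. The receiver is wideband. The amplifier band grows as a fixed power, at least the third, of the signal-to-noise ratio (SNR), and outside this band the receiver sees white noise of the same level. Without nonlinearity the mutual information is $M\log(1+\mathrm{SNR})$ for all pulses. We prove that any $M$ pulses admit a modification of arbitrarily small energy after which the nonlinear fibre carries at least $(2M-1-o(1))\log \mathrm{SNR}$. Here the power grows while the fibre and the noise density stay fixed. The modified pulses depend on neither the power nor the fibre, but they are unbounded and not strictly band-limited. The proof rests on a nonperturbative estimate showing that dispersion protects the nonlinear spectrum from noise.

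## I. Introduction

The rate at which a channel can be used reliably with a given input distribution is the mutual information $I(X;Y)$ between input and output. If the input lies in the span of $M$ pulses and the channel adds white Gaussian noise, its largest value is [1]
$$I(X;Y)=M\log(1+\mathrm{SNR}).\tag{1}$$
The coefficient of $\log\mathrm{SNR}$ at large power is called the pre-log. In (1) it equals the number of pulses, whatever their shapes.

In an optical fibre the Kerr nonlinearity mixes the signal with the amplifier noise, and the rates of conventional schemes fall below (1) at large power [2,3]. Terekhov, Reznichenko and Turitsyn [4] drew attention to the common belief that a nonlinear channel must be worse than its linear counterpart. They studied a Gaussian input with $M$ modes, allowing the output a larger bandwidth, and found that the first correction to (1) is quadratic in the nonlinearity. In [5] they calculated this correction and found it negative. Beyond perturbation theory, a pre-log of one half per mode has been obtained for the nondispersive per-sample model [6] and for a split-step model [7].

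The upper bound $\log(1+\mathrm{SNR})$ of [8] is normalized by the number of propagating modes. It therefore allows a gain per transmitted mode when the spectrum broadens. Kramer [9, Appendix G] found such a gain by letting the nonlinearity convert amplitude into frequency. His example has no dispersion and no noise inside the fibre, and he calls it artificial because it is lossless without amplification. Large pre-logs also occur in first-order perturbative models [10], which do not conserve energy. Distributed noise is the real obstacle, because a mechanism that magnifies the signal also acts on the noise.

In this work we show that, for suitable pulses, a uniform fibre with normal dispersion overcomes this obstacle. With periodic frames and a wideband receiver, the pre-log rises from $M$ to at least $2M-1$. We use the continuous nonlinear Schrödinger equation (NLSE), with no discretization and no smallness assumption on the noise density.

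The mechanism is the following. A step in the phase of a pulse creates a dark soliton, that is, an eigenvalue of the Zakharov–Shabat operator [11,12] proportional to the pulse amplitude. At power $P$, a feature of duration about $1/P$ can have amplitude about $P$. Its eigenvalue then ranges over about $P$ unit intervals, whereas a linear channel resolves only $\sqrt P$ amplitude levels. The eigenvalue is just as sensitive to noise as to the signal while the feature is short, but dispersion spreads the feature almost at once. Our main estimate shows that the noise accumulated over the whole fibre blurs the eigenvalue by only $P^{o(1)}$.

The use of the conserved spectrum to carry data goes back to [13]. The Floquet exponent used below is that of [14]. Our estimate combines local conservation laws depending on the spectral parameter, in the spirit of [15], with a bilinear virial functional of the kind used in [16].

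Section II gives the model, the theorem and two stability propositions. Section III constructs the pulses and derives the theorem. The propositions are proved in the Supplementary Materials.

## II. The nonlinear channel model and the Floquet exponent

The field $\psi(z,t)$ has period $T$ in $t$ and obeys
$$\partial_z\psi+i\beta\,\partial_t^2\psi-i\gamma|\psi|^2\psi=\eta,\qquad 0\le z\le L,\tag{2}$$
with $\beta,\gamma>0$. The noise has density $Q$ on the amplifier band $W'$, which consists of the Fourier modes $|j|\le N$. Thus each of these Fourier coefficients is driven by an independent circular Brownian motion of variance $Qz/T$. The input is
$$X(t)=\psi(0,t)=\sqrt{P/M}\,\sum_{j=1}^M c_j\varphi_j(t/T),\qquad \mathrm{SNR}=\frac{PT}{MQL}.$$
The pulses $\varphi_j$ are orthonormal in $L^2(0,1)$, and the $c_j$ are independent standard complex Gaussians.

A receiver with access to noise-free frequencies can have spuriously large capacity [9]. To exclude this, we take the output to be the sequence of Fourier coefficients of
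$$Y=\psi(L,\cdot)+\zeta .$$
Here $\zeta$ vanishes on $W'$ and has independent circular Gaussian coefficients of variance $QL/T$ for $|j|>N$. For $\gamma=0$ the total noise is exactly white, and (1) holds.

**Theorem.** *For every $M\ge1$ there is an $L^2$-dense set of orthonormal systems $(\varphi_1,\dots,\varphi_M)$ with the following property. For all fixed $\beta,\gamma,Q,L,T>0$ and $\alpha\ge3$, with $N=\lceil \mathrm{SNR}^\alpha\rceil$,*
$$\liminf_{P\to\infty}\frac{I(X;Y)}{\log \mathrm{SNR}}\ \ge\ 2M-1 .$$

In particular, the pulses can be arbitrarily close to $M$ adjacent Fourier modes, which is the input of [4].

We rescale $t$ by $T$ and $z$ by $T^2/\beta$, and put $q=T\sqrt{\gamma/2\beta}\;\bar\psi$. Then
$$dq=i(q_{tt}-2|q|^2q)\,dz+\sqrt\nu\sum_{|j|\le N}e^{2\pi ijt}d\mathcal B_j,\qquad 0\le z\le Z,\tag{3}$$
on the circle of length one. The numbers $\nu,Z>0$ are fixed, and $\mathbb E|\mathcal B_j(z)|^2=z$. Equation (3) is globally well posed in every Sobolev space of nonnegative order [17, Theorems 1.1 and 1.5]. After conjugating the pulses and symbols, the input is $q_0=A\sum c_j\varphi_j$, where $A^2$ is a fixed multiple of SNR. Hence $N\asymp A^{2\alpha}$.

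We write $\langle\cdot\rangle$ for the integral over a period and $\|q\|$ for the $L^2$ norm. The parameter $A$ is large. The constants $C$, and those in $\lesssim$, may change from line to line but do not depend on $A$. We put
$$R=\exp\sqrt{\log A}.$$
An event holds *with overwhelming probability* (w.o.p.) if it fails with probability smaller than every power of $1/A$.

For $\lambda=x+iy$ with $y>0$, consider the Zakharov–Shabat system
$$\partial_t\begin{pmatrix}u_1\\u_2\end{pmatrix}=U\begin{pmatrix}u_1\\u_2\end{pmatrix},\qquad U=\begin{pmatrix}-i\lambda&q\\ \bar q&i\lambda\end{pmatrix},$$
with transfer matrix $\Phi(t,t')$. Its solutions satisfy
$$\partial_t(|u_1|^2-|u_2|^2)=2y(|u_1|^2+|u_2|^2).\tag{4}$$
So the period map of $s=u_2/u_1$ sends the closed unit disc into the open one. There is therefore a unique periodic solution of
$$s_t=2i\lambda s+\bar q-qs^2,\qquad |s|<1,\tag{5}$$
and it is analytic in $\lambda$. Define
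$$n=\frac{1+|s|^2}{1-|s|^2},\qquad w=-i\lambda+\langle qs\rangle,\qquad \Gamma=\operatorname{Re}w,\qquad \ell=\Gamma-y .$$
The monodromy matrix has eigenvalues $e^{\pm w}$, and (4) gives $\Gamma=y\langle n\rangle$. Thus $\ell$ is a nonnegative harmonic function. The Floquet exponent $w$ is conserved by the noiseless NLSE.

We need three elementary facts.

**(F1)** By the Schwarz–Pick and Harnack inequalities, $n(t,\lambda)$ and $\ell(\lambda)$ change by a factor at most $e^d$ over distance $d$ in the metric $|d\lambda|/y$. Moreover, $|\partial_\lambda s|\le(1-|s|^2)/2y$, $|\nabla\ell|\le\ell/y$, and $\ell/y$ is nonincreasing in $y$. Here $\nabla=(\partial_x,\partial_y)$.

**(F2)** For $y\ge1$ we have $\ell\le\|q\|^2/y$ and $n\lesssim1+\|q\|^2/y$. Indeed, the integral form of (5) gives $\|s\|\le\|q\|/y$ and $\sup|s|\lesssim\|q\|/\sqrt y$. So $n\lesssim1$ for $y\ge C\|q\|^2$, and (F1) covers smaller $y$.

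**(F3)** For $t\ge t'$ put $a=\exp\big(y\int_{t'}^tn\big)$. Then
$$\frac{a}{2\sqrt{n(t)n(t')}}\le\|\Phi(t,t')\|\le4a\sqrt{n(t)n(t')}.\tag{6}$$
Also $|\Phi_{11}|\ge e^{y(t-t')}$ and $\|\Phi\|\lesssim|\Phi_{11}|$ for $y\ge0$.

The last two bounds follow from (4) and the invariance of the cone $|u_1|>|u_2|$. To prove (6), let
$$S(t)=(1-|s|^2)^{-1/2}\begin{pmatrix}1&\bar s\\ s&1\end{pmatrix},\qquad \|S^{\pm1}\|^2\le2n .$$
The matrix $\tilde\Phi=S(t)^{-1}\Phi(t,t')S(t')$ is upper triangular, with diagonal entries of moduli $a$ and $1/a$. It preserves the cone, so its remaining entry has modulus at most $a$. Hence $a\le\|\tilde\Phi\|\le2a$, which gives (6).

**Proposition 1.** *Let $\|q_0\|\lesssim A$, $y\ge\exp(\log^{3/5}A)$ and $\ell(\lambda;q_0)\le yR^{-6}$. Then, w.o.p. and uniformly in $q_0$ and $\lambda$,*
$$\|q(Z)\|^2\lesssim N,\qquad |\Gamma(\lambda;q(Z))-\Gamma(\lambda;q_0)|\le R^C .$$

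Let $N'$ be the number of the form $2^iN$ in $[N^2,2N^2)$. Let $\tilde q$ be the output $Y$, rescaled like $q$ and truncated to the modes $|j|\le N'$.

**Proposition 2.** *If in addition $|\lambda|\le A^2$, then w.o.p. $|\Gamma(\lambda;\tilde q)-\Gamma(\lambda;q_0)|\le R^C$.*

## III. Calculation of the lower bound on the mutual information

For $l\ge1$ let $m_l=\lceil\exp(l^{2/3})\rceil$. A *staircase of level $l$* is supported on $m_l$ consecutive intervals of length $2^{-l}$. It equals $i^{\,j}2^{l/2}/m_l$ on the $j$th of them, $0\le j<m_l$. Its energy is $1/m_l$, so both the energies and the lengths are summable over $l$.

Let $\mathcal L_1,\dots,\mathcal L_{2M-1}$ be the linear forms
$$c_1,\dots,c_M,\qquad c_1+c_2,\dots,c_1+c_M .$$
Approximate a given orthonormal system by step functions $\chi_j$ that vanish on a common short interval. In that interval place $2M-1$ staircases $f_{l,p}$ of each level $l\ge l_0$, side by side in order of increasing $l$. Consider the space of signals
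$$q_0=A\Big(\sum_{j}c_j\chi_j+\sum_{l\ge l_0}\sum_{p=1}^{2M-1}\mathcal L_p(c)f_{l,p}\Big).\tag{7}$$
If the approximation is close and $l_0$ is large, the Gram–Schmidt process gives an orthonormal basis of this space as close as desired to the given system. These bases form the dense set of the theorem. The vector $c$ in (7) is an invertible linear image of the symbol vector, so it has a density.

The map $c\mapsto(|\mathcal L_p(c)|)_p\in\mathbb R^{2M-1}$ has full rank almost everywhere, so these moduli have a joint density. Fix $\delta>0$. Choose a bounded set $\mathcal K$ of probability at least $1-\delta$ on which all $|\mathcal L_p(c)|$ are bounded below and this joint density is bounded. Constants may now depend on $\mathcal K$.

Let $k$ be the largest level with $A2^{-k/2}\ge m_k^2$, and put
$$m=m_k,\qquad \Lambda=A2^{k/2}/m,\qquad y_*=m^5 .$$
Then
$$\Lambda\asymp m2^k\asymp A^2/m^3,\qquad \log m\asymp\log^{2/3}A .$$
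In particular $m=A^{o(1)}$, while $m$ exceeds every fixed power of $R$. For $c\in\mathcal K$ the integers
$$x_p(c)=\big\lfloor\Lambda|\mathcal L_p(c)|/\sqrt2\big\rfloor$$
lie in a fixed window $\mathcal X=[\Lambda/C,C\Lambda]$. The receiver uses the statistic
$$d(x;q)=\Gamma(x+2iy_*;q)-\Gamma(x+iy_*;q)-y_* .$$

**Lemma 1.** *For $c\in\mathcal K$ the signal (7) has the following properties.*

*(a) $\ell(x+iy;q_0)\lesssim m^4$ for $x\in\mathcal X$ and $y\in\{y_*,2y_*\}$.*

*(b) $d(x_p(c);q_0)\ge0.6\,m$ for every $p$.*

*(c) The set $\{x\in\mathcal X: d(x;q_0)\ge m/2\}$ is covered by $O(m^6)$ intervals of length $O(m^{11})$.*

*Proof.* The staircases of levels $l\ge k-\lceil4\log_2m\rceil$ fill an interval of length $O(m^6/\Lambda)$, on which $\int|q_0|\lesssim m^4$. Divide it into $2M+1$ *narrow* pieces: the staircases of level $k$, the part before them and the part after them. Call the rest of the circle the *wide* piece. By (6) and (F2),
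$$\Gamma(\lambda;q_0)=\sum_{\text{pieces}}\log\|\Phi_{\text{piece}}(\lambda)\|+O(\log A).\tag{8}$$

On the wide piece $q_0$ is a step function whose supremum and total variation are $O(\Lambda/m)$. On each step, $U$ is diagonalized by a matrix close to the identity that depends smoothly on $q_0/\lambda$ and $\bar q_0/\lambda$. The real parts of its eigenvalues are $\pm y(1+O(|q_0|^2/\Lambda^2))$. Multiplying over the steps, and using (F3) for the lower bound, we find that this piece contributes $y+O(1)$ to (8). A narrow piece $I$ contributes at most $y|I|+\int_I|q_0|$. This proves (a).

For a narrow piece, $\Phi_{11}$ is entire, has no zeros with $y\ge0$, and satisfies $|\Phi_{11}(0)|\ge1$. It also satisfies $\log|\Phi_{11}|\lesssim m^6$ on every disc $|\lambda|\le C\Lambda$. Jensen's formula and the local expansion of the logarithmic derivative [18, §3.9] give, near $\mathcal X$,
$$\frac{\Phi_{11}'}{\Phi_{11}}=\sum_\mu\frac1{\lambda-\mu}+O(m^6/\Lambda),$$
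where the sum is over $O(m^6)$ zeros in the lower half-plane. The contribution of the piece to $d(x;q_0)$ is therefore
$$\sum_\mu\log\Big|\frac{x+2iy_*-\mu}{x+iy_*-\mu}\Big|+O(1).\tag{9}$$
Each term lies between $0$ and $y_*/|x-\operatorname{Re}\mu|$. If $x$ is at distance at least $m^{11}$ from all the points $\operatorname{Re}\mu$, then $d(x;q_0)\lesssim\log A$. This proves (c).

By (9), every narrow piece contributes at least $-C$. For (b) it remains to evaluate the piece $f_{k,p}$. Its amplitude is $a=\Lambda|\mathcal L_p(c)|$ and its step length is $h=2^{-k}$. A constant phase does not change $\|\Phi\|$.

Let $U_a$ be $U$ with $q=a$, and let $D=\operatorname{diag}(e^{i\pi/4},e^{-i\pi/4})$. The transfer matrix is $D^m\Xi^m$ with $\Xi=D^{-1}e^{hU_a}$, and
$$\operatorname{tr}\Xi=\sqrt2\Big(\cosh\kappa h-\frac\lambda\kappa\sinh\kappa h\Big),\qquad \kappa=\sqrt{a^2-\lambda^2}.$$
Take $\lambda=x_p(c)+iy$ with $y\in\{y_*,2y_*\}$. Then $\operatorname{Re}\kappa h\asymp m$, and
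$$\operatorname{tr}\Xi=-\frac2a\,e^{\kappa h}\Big(\lambda-\frac a{\sqrt2}\Big)\big(1+O(y_*/\Lambda)\big).$$
This trace is exponentially large in $m$, and $\|\Xi\|\lesssim\Lambda|\operatorname{tr}\Xi|$. Since $\det\Xi=1$, we get $\log\|\Xi^m\|=m\log|\operatorname{tr}\Xi|+O(\log A)$. Doubling $y$ changes $m\kappa h$ by $o(1)$. So the piece contributes $m\log2+O(\log A)$ to $d$, which proves (b). ∎

*Proof of the theorem.* Call a pair $(c,Y)$ *consistent* if $c\in\mathcal K$ and
$$|d(x;\tilde q)-d(x;q_0)|\le m/20\qquad\text{for all integers }x\in\mathcal X .$$
By Lemma 1(a), Proposition 2 applies at all the points involved, and there are polynomially many of them. So the transmitted $c$ and the received $Y$ are consistent with probability at least $1-\delta-o(1)$.

Now fix $Y$, and suppose that some $c^\circ$, with signal $q_0^\circ$, is consistent with it. For every consistent $c$, Lemma 1(b) gives $d(x_p(c);q_0^\circ)\ge m/2$ for all $p$. By Lemma 1(c), each $|\mathcal L_p(c)|$ then lies in a set of measure $O(m^{17}/\Lambda)$ determined by $c^\circ$. Hence a vector $c$ drawn independently of $Y$ is consistent with probability
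$$O\big((m^{17}/\Lambda)^{2M-1}\big).$$

The mutual information is the relative entropy between the joint law and the product of its marginals. Applying the data-processing inequality to the indicator of consistency gives
$$I(X;Y)\ge(1-\delta-o(1))(2M-1)\log\frac{\Lambda}{m^{17}}-O(1).$$
Finally, $\log(\Lambda/m^{17})=(1-o(1))\log\mathrm{SNR}$, and $\delta$ is arbitrary. ∎

## IV. Conclusion

On periodic frames with a wideband receiver, every uniform fibre with normal dispersion can carry $(2M-1-o(1))\log\mathrm{SNR}$ on $M$ linearly modulated Gaussian symbols, at any fixed noise density. For $M\ge2$ the excess over the linear capacity of the same pulses is unbounded, and for large $M$ the rate is almost doubled. The formula (1) is thus not an upper bound per transmitted mode.

The gain uses arbitrarily short features of the pulses and an output bandwidth that grows with power. It is consistent with the bound of [8] on spectral efficiency. The theorem makes no claim about strictly band-limited pulses, anomalous dispersion, additional receiver noise inside $W'$, or the limit $T\to\infty$ taken before $P\to\infty$. We have not proved a matching upper bound.

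# Supplementary Materials

## S1. Action of the noise on spectral functionals

We regard $q$ and $\bar q$ in $U$ as independent functions. A perturbation $(\delta q,\delta r)$ of this pair is measured by
$$\varepsilon=\big\langle n\,(|\delta q|+|\delta r|)\big\rangle,$$
where $n$ belongs to the unperturbed potential.

**Lemma 2.** *Let $y\ge1$. There is an absolute $\varepsilon_0>0$ such that $w$ and $s$ extend holomorphically to $\varepsilon\le\varepsilon_0$, with $|\delta w|+\sup_t n|\delta s|\lesssim\varepsilon$.*

*Proof.* In the frame $S$ of (F3), the perturbation of $U$ has $L^1$ norm at most $2\varepsilon$. The matrix $e^{-w}\tilde\Phi(t+1,t)$ has norm at most 2 and eigenvalues $1$ and $e^{-2w}$, where $|e^{-2w}|\le e^{-2}$. By the Dyson series and the bound $\|\tilde\Phi\|\le2a$, this matrix changes by $O(\varepsilon)$.

Its leading eigenvalue therefore becomes $1+O(\varepsilon)$, with eigenvector $(1,e)$ and $e=O(\varepsilon)$. Both depend holomorphically on the perturbation. Applying $S(t)$ gives $\delta s=e(1-|s|^2)/(1+\bar se)$. ∎

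The conjugates $\bar w$ and $\bar s$ extend by reflection, with the same bounds.

Let $\mathcal D=\sum_{|j|\le N}\partial^2/\partial q_j\partial\bar q_j$, where $q_j$ are the Fourier coefficients. Suppose that a functional $G$ extends holomorphically to $\varepsilon\le\varrho$ and is bounded there by $G_0$. Then its $L^2$ gradient $G'$ and $\mathcal DG$ satisfy
$$\|G'\|^2\lesssim G_0^2\varrho^{-2}\langle n^2\rangle,\qquad |\mathcal DG|\lesssim G_0\varrho^{-2}\langle n^2\rangle\log N.\tag{S1}$$
Indeed, bounded linear and bilinear forms on $L^1$ have bounded kernels. By Cauchy's estimates, the kernels of the first two derivatives are $O(G_0\varrho^{-1}n(t))$ and $O(G_0\varrho^{-2}n(t)n(t'))$. The quantity $\mathcal DG$ is the integral of the mixed second kernel against the Dirichlet kernel, whose $L^1$ norm is $O(\log N)$.

A dot denotes the derivative along smooth solutions of the noiseless NLSE. The functionals to which we apply Itô's formula are real analytic on $L^2$, and their dotted derivatives extend continuously to $L^2$. For such functionals,
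$$dG=(\dot G+\nu\mathcal DG)\,dz+d(\text{martingale}),\tag{S2}$$
where the quadratic variation grows at rate $O(\|G'\|^2)$. Formula (S2) holds for smooth initial data. It passes to $L^2$ data by continuous dependence on the initial value.

## S2. Proof of Proposition 1

By (S1) and (S2), the task is to bound $\int\langle n^2\rangle\,dz$. At a single $z$ the integrand can be as large as a power of $A$. We show that dispersion keeps its integral below $R^C$.

### A. The virial identity

Let $q$ be a smooth noiseless solution. The Floquet solution $u=(u_1,su_1)$ can be normalized to satisfy also $\partial_zu=Vu$, where [11]
$$V=\begin{pmatrix}-2i\lambda^2-i|q|^2&2\lambda q+iq_t\\ 2\lambda\bar q-i\bar q_t&2i\lambda^2+i|q|^2\end{pmatrix}.$$
Put $\xi=(n+1)s$, so that $n^2-|\xi|^2=1$. The function $\frac12\log(|u_1|^2-|u_2|^2)$ has $t$-derivative $yn$ and $z$-derivative $yJ$, where
$$J=4xn-2\operatorname{Im}(q\xi).$$
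Hence $\partial_zn=\partial_tJ$. Define the mean velocity $v=\langle J\rangle/\langle n\rangle$, and let $b=-\frac12\langle\log(1-|s|^2)\rangle$. Averaging $\partial_z\log|u_1|$ over a period gives
$$\Gamma v+\dot b=\operatorname{Re}\langle V_{11}+V_{12}s\rangle .\tag{S3}$$
The right side is harmonic in $\lambda$.

From (5) one obtains
$$\xi_t=2ix\xi-2yn\xi+2\bar qn .$$
Let primes refer to a second point $\lambda'$. Integrating $\partial_t\operatorname{Im}(\xi\bar\xi')$ over a period gives an identity in which $q$ no longer appears on the right:
$$\langle Jn'-nJ'\rangle=(x-x')\big\langle4nn'+2\operatorname{Re}(\xi\bar\xi')\big\rangle-2\big\langle(yn+y'n')\operatorname{Im}(\xi\bar\xi')\big\rangle .\tag{S4}$$

Let $\partial_t^{-1}$ be the primitive with zero mean, and define
$$B(\lambda,\lambda')=\Big\langle\Big(\frac{n'}{\langle n'\rangle}-1\Big)\partial_t^{-1}\Big(\frac n{\langle n\rangle}-1\Big)\Big\rangle .$$
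The conservation law $\partial_zn=\partial_tJ$ gives
$$\dot B=\frac{\langle Jn'-nJ'\rangle}{\langle n\rangle\langle n'\rangle}-v+v' .$$
Take the gradient in $\lambda$ at $\lambda'=\lambda$, and write $\mathbf B$ for the gradient of $B$ there. By (S4),
$$\nabla v=\mathbf g-\dot{\mathbf B},\tag{S5}$$
where $\mathbf g=(g_1,g_2)$ and
$$g_1=\frac{\langle4n^2+2|\xi|^2-4yn\operatorname{Im}(\bar\xi\xi_x)\rangle}{\langle n\rangle^2},\qquad g_2=-\frac{\langle4yn\operatorname{Im}(\bar\xi\xi_y)\rangle}{\langle n\rangle^2}.$$

For $\partial=\partial_x$ or $\partial_y$, fact (F1) gives
$$y|\operatorname{Im}(\bar\xi\,\partial\xi)|=y(n+1)^2|\operatorname{Im}(\bar s\,\partial s)|\le|\xi| .$$
Since $4n^2+2|\xi|^2-4n|\xi|=2n^2+2(n-|\xi|)^2$, we conclude that
$$\frac{2\langle n^2\rangle}{\langle n\rangle^2}\le g_1\le10\langle n^2\rangle,\qquad |g_2|\le2g_1 .\tag{S6}$$

### B. Elimination of the velocity

Fix $\lambda_0=x_0+iy_0$, and let $H$ be the half-disc $\{|\lambda-\lambda_0|\le Ry_0,\ y\ge y_0\}$. Put
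$$\lambda_*=x_0-19iy_0,\qquad \mathcal P=\frac{y+19y_0}{|\lambda-\lambda_*|^2},\qquad \rho=\theta\mathcal P .$$
Here $\theta\ge0$ is a fixed smooth cutoff in $|\lambda-\lambda_0|/Ry_0$, equal to 1 below $1/2$ and to 0 above 1. The function $\mathcal P$ is harmonic.

Below, double integrals are over $H$, single integrals are over its base $y=y_0$, and $\Delta$ is the Laplacian in $\lambda$. By (S3),
$$\iint\rho_x\,\Delta(yv+\ell v+\dot b)=0 .$$
Integration by parts, with $\Delta\ell=0$, gives
$$\iint\rho_x\Delta(yv)=\int\big[(\rho-y_0\rho_y)v_x-y_0\rho_xv_y\big]-\iint y\,v_x\Delta\rho,$$
$$\iint\rho_x\Delta(\ell v)=-\int\ell\rho_xv_y+\iint(\rho_x\nabla\ell-\ell\nabla\rho_x)\cdot\nabla v .$$
The sum of these two expressions is $\mathcal G(\nabla v)$, where
$$\mathcal G(\mathbf g)=\int\big[(\rho-y_0\rho_y)g_1-\Gamma\rho_xg_2\big]-\iint y\,g_1\Delta\rho+\iint(\rho_x\nabla\ell-\ell\nabla\rho_x)\cdot\mathbf g .$$
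The coefficients of $\mathcal G$ are conserved quantities. So (S5) yields the exact identity
$$\mathcal G(\mathbf g)=\dot\Theta,\qquad \Theta=\mathcal G(\mathbf B)-\iint\rho_x\Delta b .\tag{S7}$$

Assume now that $y_0\ge\exp(\log^{3/5}A)$ and
$$\ell\le yR^{-2}\quad\text{on }H.\tag{S8}$$
Then $\langle n\rangle\le2$ on $H$, and the terms of $\mathcal G(\mathbf g)$ are estimated as follows.

- On the base, $|\nabla\mathcal P|=\mathcal P/20y_0$ and $\Gamma\le2y_0$. By (S6), the terms without derivatives of $\theta$ sum to at least $\frac34\int\theta\mathcal Pg_1$. By (F1), this is $\gtrsim\langle n^2\rangle(\lambda_0)$.
- The terms on the base containing $\nabla\theta$ have coefficients of total mass $O(R^{-2})$.
- The coefficient $y\Delta\rho$ is $O((Ry_0)^{-2})$, because $\mathcal P$ is harmonic.
- The last coefficient is $O(R^{-2}|\lambda-\lambda_*|^{-2})$, of total mass $O(R^{-2}\log R)$.

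We also need bounds on $\Theta$. On $H$ and within hyperbolic distance one of it, $n(t,\lambda)\lesssim R^2n(t,\lambda_0)$. So Lemma 2 applies at all these points on a ball of radius $\varrho\asymp R^{-2}$, measured with the weight $n(t,\lambda_0)$. Choose the constant in $\varrho$ so small that the relative changes of $n$ and $1-s\bar s$ on this ball are at most one half.

Cauchy's estimate in $\lambda$ gives $|\partial_\lambda^js|\lesssim n^{-1}y^{-j}$ on the ball for $j=1,2$. Hence the extensions satisfy
$$|\mathbf B|\lesssim1/y,\qquad |\Delta b|\lesssim1/y^2,\qquad |\Gamma|\lesssim y,\qquad |\nabla\ell|\lesssim1 .$$
It follows that $|\Theta|\lesssim(\log R)/y_0$ on the ball. By (S1),
$$|\Theta|\le R/y_0,\qquad |\mathcal D\Theta|\le R^5y_0^{-1}\langle n^2\rangle(\lambda_0).\tag{S9}$$

### C. The bound on the accumulated noise

Let $\hat\lambda=\hat x+i\hat y$ be the point in Proposition 1, and put
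$$\mathcal O=\{q:\ \ell(\hat\lambda;q)<\hat yR^{-5},\ \|q\|^2<N^2\}.$$
Start (3) at any point of $\mathcal O$. Let $\tau$ be the smaller of $Z$ and the exit time from $\mathcal O$, and define
$$K(\lambda)=\mathbb E\int_0^\tau\langle n^2\rangle(\lambda)\,dz .$$

Consider the cones $\Omega_j=\{y\ge\hat y,\ |x-\hat x|\le jRy\}$ for $j\le\log^2A$. Before time $\tau$, fact (F1) gives
$$\ell/y\lesssim(1+jR)^2R^{-5}\quad\text{on }\Omega_j,$$
so $\ell\le yR^{-2}$ there. If $\lambda_0\in\Omega_j$, then $H\subset\Omega_{j+1}$. Thus (S8) holds whenever $j+1\le\log^2A$.

Apply (S2) to $\Theta$ and take expectations. Using (S7), (S9) and the four estimates above, we obtain
$$K(\lambda_0)\lesssim\frac1{(Ry_0)^2}\iint_HK+\frac1R\sup_HK+1 .\tag{S10}$$
The term coming from $\mathcal D\Theta$ has been absorbed on the left, since $R^5/y_0\to0$.

Put $\omega=C_0/\log R$, where $C_0$ is a large constant, and define
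$$\sigma_j=\sup_{\lambda\in\Omega_j}\min(y,N^2)^\omega K(\lambda).$$
Note that $N^{2\omega}\le R^C$. If $y_0\ge N^2/2R$, then (F2) gives $K(\lambda_0)\lesssim R^2$. Otherwise $H$ lies below height $N^2$, and
$$\frac{y_0^\omega}{(Ry_0)^2}\iint_Hy^{-\omega}\lesssim R^{-\omega}=e^{-C_0}.$$
For sufficiently large $C_0$, inequality (S10) therefore implies
$$\sigma_j\le\tfrac12\sigma_{j+1}+R^C .$$
By (F2), every $\sigma_j$ is at most $A^C$. Iterating about $\log^2A$ times gives
$$K(\hat\lambda)\le R^C .$$

This bound is uniform over starting points in $\mathcal O$. By the Markov property, the $j$th moment of $\int_0^\tau\langle n^2\rangle(\hat\lambda)\,dz$ is at most $j!\,R^{Cj}$ (Khas'minskii's argument [19]). After increasing $C$, this integral is at most $R^C$ w.o.p.

Now start at $q_0$ and apply (S2) to $\Gamma(\hat\lambda)$, for which $\dot\Gamma=0$. By Lemma 2 and (S1), its total drift and its quadratic variation up to $\tau$ are at most $R^C$ w.o.p. The exponential martingale inequality gives
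$$\sup_{z\le\tau}|\Gamma(\hat\lambda;q(z))-\Gamma(\hat\lambda;q_0)|\le R^C\qquad\text{w.o.p.}$$
The energy $\|q\|^2$ has drift $\nu(2N+1)$ and quadratic variation rate $O(\|q\|^2)$, so it stays $O(N)$ w.o.p. Since $\hat yR^{-6}+R^C<\hat yR^{-5}$, the solution does not leave $\mathcal O$ on these events. Hence $\tau=Z$, and Proposition 1 follows. ∎

## S3. Proof of Proposition 2

Write $q=q(Z)$. Put $r_j=A^{-2}R^{-j}$ and $\lambda_j=x+i/r_j$ for $0\le j\le j_*$, where $j_*\lesssim\sqrt{\log A}$ is the first index with $r_j\le1/N$. By (F2), $\ell(\lambda_j;q_0)\lesssim1$. Proposition 1 therefore gives, w.o.p.,
$$\|q\|^2\lesssim N,\qquad \langle n\rangle(\lambda)\le2,\qquad \langle n-1\rangle(\lambda_j)\le r_jR^C .$$
We condition on such a $q$; the noise $\zeta$ is independent of it. It suffices to prove that $|\Gamma(\lambda;\tilde q)-\Gamma(\lambda;q)|\le R^C$ w.o.p.

### A. Transfer matrices on short intervals

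Cut the circle at $R^C$ points or fewer, so that on each resulting arc
$$\int\big(n(t,\lambda_j)-1\big)dt\le\frac{r_j}{20R}\qquad\text{for all }j\le j_* .$$
Call an interval *short* if it lies in one arc and has length at most $r_0$. We claim that
$$\|\Phi(t,t';\lambda)\|\le R^C\quad\text{for }t,t'\text{ in a short interval }I.\tag{S11}$$

Call $t$ *$j$-regular* if $n(t,\lambda_j)\le2$. In each arc the other points have measure at most $r_j/20R$. Between two $j$-regular points of $I$ at distance at most $r_j$, we have $\int n(t,\lambda_j)\,dt\le2r_j$. Also $|\lambda-\lambda_j|\le1/r_j$. So (6) at $\lambda_j$ and the Dyson series in $\lambda-\lambda_j$ give $\|\Phi(\lambda)\|\lesssim1$ between these points. The same bound holds on any interval of length at most $1/N$, because there $\int\|U\|\,dt\lesssim1$.

Suppose that $r_{i+1}<|I|\le r_i$ with $i<j_*$, and fix an $i$-regular point $t_i\in I$. Let $t\in I$. For $i<j\le j_*$ choose $t_j\in I$ within $r_j/2$ of $t$ that is both $(j-1)$-regular and $j$-regular. This is possible because the excluded set has measure at most $r_j/10$.

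Multiplying along $t_i,t_{i+1},\dots,t_{j_*},t$ gives $\|\Phi(t,t_i)\|\le C^{j_*+1}\le R^C$. These matrices have determinant one, so their inverses obey the same bound. This proves (S11).

### B. The receiver noise and the truncation

We pass from $q$ to $\tilde q$ by adding the rescaled noise one octave $N_1<|j|\le2N_1$ at a time, for $N_1=N,2N,\dots,N'/2$. We then remove the modes of $q$ above $N'$.

Each step adds a function $h$ to the potential. Let $\mathbf h$ be the off-diagonal matrix with entries $h,\bar h$, and put $\mathbf H=\partial_t^{-1}\mathbf h$. The substitution $u=(1+\mathbf H)\tilde u$ changes the coefficient matrix $U+\mathbf h$ into
$$U+(1+\mathbf H)^{-1}F,\qquad F=[U,\mathbf H]+\mathbf h\mathbf H .$$

Fix a short interval with left end $t_0$. Let $\Phi=\Phi(t,t_0)$ belong to the potential before the step, and assume inductively that it obeys twice the bound (S11). Put
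$$G=\Phi^{-1}(1+\mathbf H)^{-1}F\,\Phi,\qquad G_1(t)=\int_{t_0}^tG .$$
For an octave of noise we have, w.o.p.,
$$\|U\|_{L^2}+\|h\|\lesssim N_1^{1/2},\qquad \sup\|\mathbf H\|\le N_1^{-1/2}\log A .$$
Hence $\|G\|_{L^1}\le R^C$. Replacing $(1+\mathbf H)^{-1}$ by 1 changes $G_1$ by at most $R^CN_1^{-1/2}$. What remains of $G_1(t)$ has two parts, in both of which $\Phi$ and $U$ are independent of $h$.

- The part from $[U,\mathbf H]$ is a centred Gaussian. By Parseval's identity its variance is at most $R^C\|U\|_{L^2}^2/N_1^2\le R^C/N_1$.
- The part from $\mathbf h\mathbf H$ is quadratic in Gaussians. Its mean is zero, because $\sum1/j=0$ over a symmetric octave. For a fixed function $f$, the variance of $\int f\,h\,\partial_t^{-1}\bar h$ is $O(\|f\|^2/N_1)$. So this part also has variance at most $R^C/N_1$.

Gaussian polynomials of degree at most two have exponential tails on the scale of their standard deviation [20]. A union bound over a polynomially fine grid in $t$ gives $\sup\|G_1\|\le R^CN_1^{-1/2}$ w.o.p.

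The solution of $\Sigma_t=G\Sigma$ with $\Sigma(t_0)=1$ satisfies
$$\Sigma-1=G_1\Sigma-\int_{t_0}^tG_1G\,\Sigma .$$
Hence $\|\Sigma-1\|\le R^CN_1^{-1/2}$. The new transfer matrix is $(1+\mathbf H(t))\,\Phi\,\Sigma\,(1+\mathbf H(t_0))^{-1}$, so it differs from $\Phi$ by at most $R^CN_1^{-1/2}$. These errors sum geometrically over the octaves, which closes the induction.

In the last step $\|h\|\lesssim\sqrt N$, and all frequencies of $h$ exceed $N'\asymp N^2$. Therefore $\sup\|\mathbf H\|\lesssim N^{-1/2}$ and
$$\|F\|_{L^1}\lesssim\|\mathbf H\|_{L^2}\big(\|U\|_{L^2}+\|h\|\big)\lesssim N^{-1/2}.$$
This step changes the transfer matrix by at most $R^CN^{-1/2}$ as well.

Partition each arc into intervals of length $r_0$ and one remainder, and apply these bounds to each of them. Every short interval lies in the union of two such intervals. So w.o.p. the transfer matrices $\Phi$ of $q$ and $\Phi^\sharp$ of $\tilde q$ satisfy, on all short intervals simultaneously,
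$$\|\Phi^\sharp\Phi^{-1}-1\|+\|\Phi(\Phi^\sharp)^{-1}-1\|\le R^CN^{-1/2}\le r_0 .\tag{S12}$$
The last inequality uses $\alpha\ge3$.

### C. Comparison of the Floquet exponents

Add to the cut points a grid of $\lceil1/r_0\rceil$ equally spaced points. Since $\langle n\rangle\le2$, the grid can be shifted so that the sum of $n(t,\lambda)$ over it is $O(1/r_0)$. Denote all the resulting points by $t_i$. They divide the circle into short intervals.

By (S12), the monodromy matrix of $\tilde q$ is obtained from that of $q$ by inserting at each $t_i$ a factor $1+E_i$ with $\|E_i\|\le r_0$. Expand the product and apply (6) between consecutive insertions. This gives
$$e^{\Gamma(\lambda;\tilde q)}\le4n(t_0)\,e^{\Gamma(\lambda;q)}\prod_i\big(1+4r_0n(t_i)\big).$$
The grid points contribute a bounded factor. By (F2), each of the at most $R^C$ cut points contributes a factor $O(N)$. Hence
$$\Gamma(\lambda;\tilde q)\le\Gamma(\lambda;q)+R^C .$$

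In particular, the density $n$ of $\tilde q$ has mean at most 3, and by (F2) its supremum is $O(N^2)$. We may therefore exchange the roles of $q$ and $\tilde q$, with a new shift of the grid, and obtain the opposite inequality. This proves Proposition 2. ∎

## References

[1] C. E. Shannon, Bell Syst. Tech. J. **27**, 379 and 623 (1948).

[2] P. P. Mitra and J. B. Stark, Nature **411**, 1027 (2001).

[3] R.-J. Essiambre, G. Kramer, P. J. Winzer, G. J. Foschini and B. Goebel, J. Lightwave Technol. **28**, 662 (2010).

[4] I. S. Terekhov, A. V. Reznichenko and S. K. Turitsyn, *Mutual information in nonlinear communication channel. Preliminary analytical results in large SNR and small nonlinearity limit*, arXiv:1411.7477.

[5] I. S. Terekhov, A. V. Reznichenko and S. K. Turitsyn, *Calculation of mutual information for nonlinear communication channel at large SNR*, arXiv:1607.01184.

[6] K. S. Turitsyn, S. A. Derevyanko, I. V. Yurkevich and S. K. Turitsyn, Phys. Rev. Lett. **91**, 203901 (2003).

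[7] M. Sefidgaran and M. Yousefi, *Lower bound on the capacity of the continuous-space SSFM model of optical fiber*, arXiv:2011.11341.

[8] M. I. Yousefi, G. Kramer and F. R. Kschischang, arXiv:1502.06455; G. Kramer, M. I. Yousefi and F. R. Kschischang, arXiv:1503.07652.

[9] G. Kramer, *Autocorrelation function for dispersion-free fiber channels with distributed amplification*, arXiv:1705.00454.

[10] V. Ramachandran, *Capacity bounds for optical interference channels subject to average power constraints*, arXiv:2610.19715, and references therein.

[11] V. E. Zakharov and A. B. Shabat, Sov. Phys. JETP **37**, 823 (1973).

[12] S. A. Gredeskul, Yu. S. Kivshar and M. V. Yanovskaya, Phys. Rev. A **41**, 3994 (1990).

[13] A. Hasegawa and T. Nyu, J. Lightwave Technol. **11**, 395 (1993); M. I. Yousefi and F. R. Kschischang, IEEE Trans. Inf. Theory **60**, 4312 (2014).

[14] R. Johnson and J. Moser, Commun. Math. Phys. **84**, 403 (1982); C. De Concini and R. A. Johnson, Ergodic Theory Dynam. Systems **7**, 1 (1987).

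[15] B. Harrop-Griffiths, R. Killip and M. Vişan, *Sharp well-posedness for the cubic NLS and mKdV in $H^s(\mathbb R)$*, arXiv:2003.05011.

[16] F. Planchon and L. Vega, *Bilinear virial identities and applications*, arXiv:0712.4076.

[17] K. Cheung and R. Mosincat, *Stochastic nonlinear Schrödinger equations on tori*, arXiv:1803.02817.

[18] E. C. Titchmarsh, *The Theory of the Riemann Zeta-Function*, 2nd ed. (Oxford University Press, 1986).

[19] R. Z. Khas'minskii, Theory Probab. Appl. **4**, 309 (1959).

[20] S. Janson, *Gaussian Hilbert Spaces* (Cambridge University Press, 1997), Chapter 6.
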